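# NEWTON'S METHOD FOR REGULAR LIPSCHITZ EQUATIONS: THE EXISTENCE OF ITERATION MATRICES

Claude

*Autonomous unpublished manuscript*

## Abstract

Kummer's extension of Newton's method takes its matrices from a multifunction $G$ chosen by the user. We ask whether a Lipschitz function $f:R^n\to R^n$ with nonsingular Clarke Jacobian always has, locally, an upper semicontinuous $G$ which serves all equations $f(x)=y$ at once. For $n\le2$, a constant matrix gives local linear convergence. For every $n\ge3$ there is an $f$ such that each upper semicontinuous $G$ leaves the solution unstable for a set of right-hand sides of positive measure in every ball. Among gradient mappings of index $q$, such examples exist exactly when $2\le q\le n-2$.

## Keywords

Newton's method, Lipschitz equations, Clarke Jacobian, convex sets of matrices, stability, saddle points

## 0. Introduction

Let $f:R^n\to R^n$ be locally Lipschitz, and consider the equations

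$$f(x)=y. \tag{1}$$

We write $y=f(z)$, so that $z$ is the solution sought. Let $G$ assign to each $x$ a non-empty set of nonsingular matrices. It may depend on $f$ in any way, but not on $y$. B. Kummer (1988) introduced the following procedure.

**ALG 1.** Choose $x^0$ near $z$. Given $x^k$, take an arbitrary $A_k\in G(x^k)$ and put
$$x^{k+1}=x^k-A_k^{-1}\big(f(x^k)-f(z)\big).$$

For upper semicontinuous (u.s.c.) $G$ with bounded values and bounded inverses, he proved local superlinear convergence under the condition

$$\sup_{A\in G(x)}|f(x)-f(z)-A(x-z)|=o(|x-z|). \tag{2}$$

He also gave a real function for which the Clarke Jacobian $G=\partial f$ fails, and he named the search for a suitable $G$ as the principal difficulty.

His example does not show that this search can be hopeless. The slopes of that function lie between two positive numbers, so a large constant $G$ solves all equations (1) at a linear rate. We therefore ask: *if $\partial f(\bar x)$ contains only nonsingular matrices, is there always some $G$ which works for all solutions near $\bar x$?*

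We say that $G$ *works near* $\bar x$ if there are $C$ and $\theta<1$ such that ALG 1 satisfies

$$|x^k-z|\le C\theta^k|x^0-z|\qquad\text{for all }k\text{ and all }x^0,z\text{ near }\bar x. \tag{3}$$

In contrast, $z$ is *unstable* for $G$ if ALG 1 can generate sequences which start arbitrarily near $z$ and leave a fixed neighbourhood of $z$. Under the above assumption on $\partial f(\bar x)$, the answer is as follows.

**I.** If $n\le2$, some constant $G$ works near $\bar x$. If $n\ge3$, there is an $f$ satisfying the assumption at every point such that, for every u.s.c. $G$, each ball contains a set of unstable solutions of positive measure.

**II.** Let $f$ be a gradient, and let its *index* $q$ be the number of negative eigenvalues of the matrices in $\partial f(\bar x)$. If $\min\{q,n-q\}\le1$, some constant $G$ works near $\bar x$. For every other pair $(n,q)$ there is a gradient mapping with the negative property in I.

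Earlier existence results concern condition (2). For one prescribed $z$, a multifunction satisfying (2) can always be built from the knowledge of $z$ (X. Chen, Z. Nashed and L. Qi 2000; D. Klatte and B. Kummer 2002). The closest work on all $z$ at once is by H. Gfrerer and J.V. Outrata (2024). They show that a locally bounded $G$ satisfying (2) throughout an open set exists only if $\partial f$ satisfies (2) there. This leaves open whether some other $G$ converges more slowly, as in Kummer's example. To our knowledge, that question has not been treated.

Our obstruction is a convex set of nonsingular matrices whose inverses have the zero matrix in their convex hull. D. Bartl and M. Fabian (2021) found a phenomenon of a similar kind for rectangular matrices: a convex set of surjective $2\times3$ matrices need not have a plane on which all of them are invertible.

Section 1 reduces the negative statements to matrix theory. Section 2 treats the plane, gradients and dimension three. Section 3 discusses the scope of the results.

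**Notations.** The Euclidean norm and its operator norm are written $|\cdot|$, other norms $\|\cdot\|$. Upper semicontinuity is meant in Hausdorff's sense: for each $\varepsilon>0$, $G(x')$ lies in the $\varepsilon$-neighbourhood of $G(x)$ when $x'$ is near $x$.

A set of matrices is *regular* if it is non-empty, compact, convex and contains no singular matrix. If $\partial f(\bar x)$ is regular, then some regular $K$ contains $\partial f(x)$ for all $x$ in a ball around $\bar x$. For $x,x'$ in such a ball,

$$f(x)-f(x')=B(x-x')\quad\text{with some }B\in K \tag{4}$$

(F.H. Clarke 1983, Propositions 2.6.2 and 2.6.5).

## 1. Basic results

We call matrices $B_1,\dots,B_m$ *balanced* if their convex hull is regular and

$$\sum_j\lambda_jB_j^{-1}=0\quad\text{for some }\lambda_j\ge0,\text{ not all zero}. \tag{1.1}$$

Such families will be constructed in Section 2.

**Proposition 1.** Let $B_1,\dots,B_m$ be balanced, and let $P$ be any matrix. Then some $I-PB_j$ has spectral radius $\ge1$. If $P$ is nonsingular, some $I-PB_j$ has spectral radius $>1$.

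*Proof.* If $P$ is singular, then $1$ is an eigenvalue of each $I-PB_j$. Otherwise (1.1) gives $\sum\lambda_j\operatorname{tr}(PB_j)^{-1}=0$. Hence some $(PB_j)^{-1}$ has an eigenvalue $\nu\ne0$ with $\operatorname{Re}\nu\le0$, and $|1-1/\nu|>1$. ∎

Next we place all these matrices in every ball. Lipschitz functions with everywhere large generalized derivatives are familiar, see J.M. Borwein and X. Wang (2000). We prove the version needed here.

**Proposition 2.** Let $\operatorname{conv}\{B_1,\dots,B_m\}$ be regular. Then there are a regular set $K$ and a bi-Lipschitz homeomorphism $f$ of $R^n$ such that $\partial f(x)\subset K$ for all $x$, and each set
$$Z_j=\{z\mid Df(z)=B_j\}$$
has positive measure in every ball. If the $B_j$ are symmetric, $f$ can be chosen as a gradient.

*Proof.* Let $K$ be a closed $\varepsilon$-neighbourhood of the convex hull, small enough to be regular.

We first describe a local modification. Let $g$ be smooth with $Dg\in\operatorname{int}K$ everywhere. Fix a point $a$ and an index $j$, and put $\ell(x)=g(a)+B_j(x-a)$. For any $r,\eta>0$ there is a smooth $\chi:R^n\to[0,1]$ which equals $1$ near $a$, vanishes for $|x-a|\ge r$, and satisfies
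$$|x-a|\,|D\chi(x)|+|x-a|^2|D^2\chi(x)|\le\eta .$$
A sufficiently slowly decreasing function of $\log|x-a|$ will do. For $\tilde g=g+\chi(\ell-g)$ we have

$$D\tilde g=(1-\chi)Dg+\chi B_j+O(\eta), \tag{1.2}$$

with a constant depending only on $K$. The segment $[Dg(a),B_j]$ is a compact subset of $\operatorname{int}K$. Thus $D\tilde g\in\operatorname{int}K$ everywhere if $r$ and $\eta$ are small.

If $g=\nabla\varphi$ and $B_j$ is symmetric, use instead $\tilde g=\nabla(\varphi+\chi(\psi-\varphi))$, where $\nabla\psi=\ell$ and $\psi(a)=\varphi(a)$. Again (1.2) holds. In both cases $|\tilde g-g|=O(r)$.

Now enumerate all pairs $(U_k,j_k)$ of a ball with rational data and an index. Start with $f_0(x)=B_1x$. Obtain $f_k$ by modifying $f_{k-1}$ in a ball $V_k\subset U_k$ of radius at most $2^{-k}$, so that $Df_k=B_{j_k}$ on a ball $W_k\subset V_k$. Arrange that $\operatorname{vol}V_{k+1}\le\frac14\operatorname{vol}W_k$.

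The $f_k$ converge uniformly to a Lipschitz function $f$, which is a gradient if all $f_k$ are. On the set $W_k\setminus\bigcup_{l>k}V_l$, which has positive measure, $f$ agrees with an affine function of derivative $B_{j_k}$. Hence almost every point of this set lies in $Z_{j_k}$.

By the divergence theorem, the mean of $Df$ over a ball is a boundary integral of $f$. It is therefore the limit of the means of $Df_k$, and so belongs to $K$. At a point of differentiability, the means over shrinking concentric balls tend to the derivative. Thus $\partial f\subset K$. By (4), $f$ is bi-Lipschitz. Its range is closed, and it is open by invariance of domain. ∎

We call $z$ *contractive* for $G$ if there are a norm and a number $\theta<1$, both possibly depending on $z$, such that

$$\|x-z-A^{-1}(f(x)-f(z))\|\le\theta\|x-z\| \tag{1.3}$$

for all $x$ near $z$ and all $A\in G(x)$. This is the kind of estimate delivered by Theorem 1 of Kummer (1988).

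**Theorem 1.** Let $B_1,\dots,B_m$ be balanced, and let $f$ be given by Proposition 2. Let $G$ assign a non-empty set of nonsingular matrices to each point of an open set $\Omega$.

(i) If $G$ is u.s.c., every ball in $\Omega$ contains a set of unstable points of positive measure.

(ii) Without any further assumption on $G$, the contractive points form a set of first Baire category.

*Proof.* (i) We begin with the argument of M.K. Fort (1951). For each closed ball $D$ of matrices with rational data, the set
$$\{x\in\Omega\mid \operatorname{cl}G(x)\cap D\ne\emptyset\}$$
is closed in $\Omega$. Its boundary is therefore nowhere dense. In a given open ball $U\subset\Omega$, choose $x^*$ outside all these boundaries, and take $A\in G(x^*)$. Considering small balls $D$ which contain $A$, we find matrices $A_x\in G(x)$ with $A_x\to A$ as $x\to x^*$.

By Proposition 1, some $H=I-A^{-1}B_j$ has spectral radius $>1$. Split $R^n=E_+\oplus E_0$ into the invariant subspaces belonging to eigenvalues of modulus $>1$ and $\le1$. For small $\mu>0$ they carry norms with
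$$\|Hu\|\ge(1+3\mu)\|u\|\quad(u\in E_+),\qquad \|Hv\|\le(1+\mu)\|v\|\quad(v\in E_0).$$
Put $\|u+v\|=\max\{\|u\|,\|v\|\}$, and let $L$ be a Lipschitz constant of $f$ in this norm. On some open ball $U'\subset U$ we have $L\|A_x^{-1}-A^{-1}\|\le\mu/2$.

Let $z\in Z_j\cap U'$. The step from $x$ with the matrix $A_x$ gives $x^+-z=H(x-z)+r$, where
$$r=(A^{-1}-A_x^{-1})(f(x)-f(z))-A^{-1}\big(f(x)-f(z)-B_j(x-z)\big).$$
Hence $\|r\|\le\mu\|x-z\|$ on a bounded neighbourhood $V$ of $z$. If $x\in V$ and $x-z=u+v$ with $\|u\|\ge\|v\|$, the components of $x^+-z$ satisfy
$$\|u^+\|\ge(1+2\mu)\|u\|\ge\|v^+\|.$$
Thus, from every starting point $x^0\ne z$ of $V$ in this cone, the error grows geometrically until the sequence leaves $V$. All points of $Z_j\cap U'$ are unstable.

(ii) Fix a selection $A_x\in G(x)$ and suppose that the contractive points are of second category. There is a countable family of norms which approximates every norm up to a factor arbitrarily near $1$. Hence one norm, one $\theta<1$ and one radius of validity serve in (1.3) for a set of points $z$ which is dense in some ball $U\subset\Omega$. Shrink $U$ until its diameter is less than that radius. By continuity in $z$, (1.3) then holds with $A=A_x$ for all $x,z\in U$.

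Let $L$ be a Lipschitz constant of $f$ in this norm, and choose $\eta>0$ with $\theta+\eta L<1$. Cover the space of matrices by countably many balls of radius $\eta$. By Baire's theorem there is a matrix $P$ such that $\{x\mid\|A_x^{-1}-P\|\le\eta\}$ is dense in an open ball $U'\subset U$. Continuity in $x$ gives
$$\|x-z-P(f(x)-f(z))\|\le(\theta+\eta L)\|x-z\|\qquad(x,z\in U').$$
Differentiating at points of $Z_j\cap U'$, we obtain $\|I-PB_j\|<1$ for every $j$. This contradicts Proposition 1. ∎

Since $f$ is bi-Lipschitz, both statements carry over from the solutions $z$ to the right-hand sides $y$.

## 2. Special types of regular sets

### 2.1. The plane

**Proposition 3.** Let $K$ be a regular set of $2\times2$ matrices. Then there are a nonsingular matrix $A$ and a norm on $R^2$ such that
$$\max_{B\in K}\|I-A^{-1}B\|<1.$$

*Proof.* After multiplying $K$ from the left by a reflection if necessary, we have $\det B>0$ on $K$. Identify $R^2$ with the complex plane. Let $\alpha(B,\phi)$ be a continuous argument of $Be^{i\phi}$ on the convex set $K\times R$. Then
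$$\frac{\partial\alpha}{\partial\phi}=\frac{\det B}{|Be^{i\phi}|^2},\qquad \alpha(B,\phi+\pi)=\alpha(B,\phi)+\pi,$$
and this derivative lies between two positive constants.

The set $Ke^{i\phi}$ is compact and convex and misses $0$. Hence $\alpha(K,\phi)$ is an interval of length less than $\pi$. Its midpoint $\beta(\phi)$ satisfies

$$|\alpha(B,\phi)-\beta(\phi)|<\pi/2\qquad(B\in K). \tag{2.1}$$

The function $\beta$ is Lipschitz and strictly increasing, with $\beta(\phi+\pi)=\beta(\phi)+\pi$. Consequently $\gamma(\phi)=\beta(\phi)-\phi$ has period $\pi$, and $\max\gamma-\min\gamma<\pi$. The integral
$$J(\omega)=\int_0^\pi\tan(\gamma(\phi)-\omega)\,d\phi$$
is continuous on the non-empty interval $\max\gamma-\frac\pi2<\omega<\min\gamma+\frac\pi2$.

As $\omega$ approaches the left endpoint, the integrand stays bounded below. Since $\gamma$ is Lipschitz, its limit is at least $c/|\phi-\phi_0|$, with $c>0$, near a maximizer $\phi_0$ of $\gamma$. Thus $J\to+\infty$. Likewise $J\to-\infty$ at the right endpoint. Choose $\omega$ with $J(\omega)=0$ and define
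$$\|re^{i\phi}\|=r\exp\int_0^\phi\tan(\gamma(s)-\omega)\,ds\qquad(r\ge0).$$

This function is well defined, even, positively homogeneous, and $C^1$ away from $0$. Its gradient at $e^{i\phi}$ is a positive multiple of
$$\big(1+i\tan(\gamma(\phi)-\omega)\big)e^{i\phi},$$
hence of $e^{i(\beta(\phi)-\omega)}$. So the outer normal of the simple closed curve $\|x\|=1$ turns monotonically through $2\pi$. The curve is therefore convex, and $\|\cdot\|$ is a norm.

Let $Q$ be the rotation by $-\omega$. By (2.1), $QBx$ has positive scalar product with the gradient of the norm at $x\ne0$. By compactness there is $c'>0$ such that, for small $\tau>0$,
$$\|x-\tau QBx\|\le(1-c'\tau)\|x\|\qquad(x\in R^2,\ B\in K).$$
Take $A^{-1}=\tau Q$. ∎

Building a norm from a closed integral curve is a known device for planar switched systems, compare U. Boscain (2002). Here the free rotation is used to make the curve close.

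### 2.2. Gradient mappings

If $f$ is a gradient, its Clarke Jacobians consist of symmetric matrices. The number of negative eigenvalues is constant on any regular set of symmetric matrices, so the index is well defined.

**Proposition 4.** Let $f$ be a Lipschitz gradient near $\bar x$. Let $\partial f(\bar x)$ be regular of index $q$, where $\min\{q,n-q\}\le1$. Then some constant $G$ works near $\bar x$.

*Proof.* Replacing $f$ by $-f$, we may assume $q\le1$. Choose the set $K$ in (4) to consist of symmetric matrices. For $q=0$, a large multiple of $I$ works. Let $q=1$.

Let $B_0$ maximize the least eigenvalue over $K$. This eigenvalue is negative and simple; let $v$ be a unit eigenvector. A simple eigenvalue is differentiable, so maximality gives $v^T(B-B_0)v\le0$ on $K$. Thus $v^TBv<0$ for all $B\in K$. In orthonormal coordinates with $v=e_1$,
$$B=\begin{pmatrix}-b&c^T\\c&D\end{pmatrix},\qquad b>0.$$
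By the law of inertia, $S=D+cc^T/b$ is positive definite. Fix $\gamma,L>0$ such that, throughout $K$, both $b$ and the eigenvalues of $S$ lie in $[\gamma,L]$, and $|c|,\ |c|/b\le L$.

We now use two time scales, an idea known from M.E. Fisher and A.T. Fuller (1958) and, for smooth saddle points, from T. Fiez and L. Ratliff (2020). Translate so that $z=0$ and $f(z)=0$. Write $x=(s,u)\in R\times R^{n-1}$ and $f=(f_1,f_2)$ accordingly. All neighbourhoods and constants below are uniform for solutions near $\bar x$.

By (4), for small $u$ the function $f_1(\cdot,u)$ decreases strictly near $0$ and has a zero $\sigma(u)$ with $|\sigma(u)|\le L|u|$. Also by (4), $\sigma$ is $L$-Lipschitz, and $f_2(\sigma(u),u)=Su$ for one of the matrices $S$. Put $d=s-\sigma(u)$. A further application of (4) gives
$$f(s,u)=(-b'd,\ Su+c'd),$$
where $b',c'$ belong to a matrix in $K$.

Take $A=\operatorname{diag}(-L,\eta^{-1}I)$ with $0<\eta\le1/L$. One step of ALG 1 yields
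$$|u^+|\le(1-\gamma\eta)|u|+\eta L|d|,\qquad |d^+|\le(1-\gamma/L)|d|+\eta L^2(|u|+|d|).$$
For small $\eta$, the function $V=|d|+(2L^2/\gamma)|u|$ therefore satisfies $V^+\le(1-\gamma\eta/2)V$. Since $V$ lies between two fixed positive multiples of $|x-z|$, the iterates stay in the neighbourhood considered, and (3) follows. ∎

**Proposition 5.** If $2\le q\le n-2$, there is a balanced family of symmetric $n\times n$ matrices of index $q$.

*Proof.* Put $p=n-q$. Let $I_+$ and $I_-$ be the orthogonal projections onto $R^p\times\{0\}$ and $\{0\}\times R^q$, and let $\Sigma=I_+-I_-$. Let $a$ and $b$ run through the unit spheres of these two subspaces.

Under the uniform product measure, $\Phi(a,b)=(aa^T,bb^T,ab^T)$ has mean $(I_+/p,\,I_-/q,\,0)$. This measure has full support. Hence the mean is interior to the convex hull of finitely many values $\Phi(a_j,b_j)$, relative to the affine hull of the range of $\Phi$. That property survives small changes of the pairs $(a_j,b_j)$. As $p,q\ge2$, we may thus assume that the $a_j$ are pairwise non-parallel, and likewise the $b_j$. The planes $E_j=\operatorname{span}\{a_j,b_j\}$ then meet pairwise only in $0$.

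Let $\lambda_j$ be convex weights representing the mean. For $\varepsilon>0$ put
$$W_j=\Sigma-p\,a_ja_j^T+q\,b_jb_j^T+\varepsilon^{-1}(a_jb_j^T+b_ja_j^T).$$
Then $\sum\lambda_jW_j=0$. The matrix $W_j$ agrees with $\Sigma$ on $E_j^\perp$. On $E_j$ it is represented by
$$\begin{pmatrix}1-p&1/\varepsilon\\1/\varepsilon&q-1\end{pmatrix},$$
whose determinant is negative. So $B_j=W_j^{-1}$ exists and has index $q$. With $P_j$ the orthogonal projection onto $E_j$,
$$\Sigma B_j=I-P_j+\varepsilon(a_jb_j^T-b_ja_j^T)+O(\varepsilon^2).$$
Therefore, uniformly for unit vectors $v$,

$$v^T\Sigma B_jv=\operatorname{dist}(v,E_j)^2+O(\varepsilon^2). \tag{2.2}$$

There is $d>0$ such that each unit vector has distance at least $d$ from all planes $E_j$ with at most one exception. Suppose that a convex combination $B=\sum t_jB_j$ annihilates a unit vector $v$, and let $E_i$ be a plane nearest to $v$. By (2.2), $\sum_{j\ne i}t_j=O(\varepsilon^2)$. Hence $|B-B_i|=O(\varepsilon^2)$, and
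$$1=|v|=|W_i(B_i-B)v|=O(\varepsilon).$$
This is impossible for small $\varepsilon$. ∎

### 2.3. An example in dimension three

Two planes through the origin of $R^3$ always share a line, so a different construction is required. We start from a tetrahedron of matrices which is singular only at the midpoints of its edges. We enlarge it slightly at one vertex, and then shrink the whole set.

**Proposition 6.** There is a balanced family of fifteen $3\times3$ matrices.

*Proof.* **Step 1: the tetrahedron.** Let $T$ be the convex hull of the four vectors $v\in\{-1,1\}^3$ with $v_1v_2v_3=1$. The barycentric coordinates of $t\in T$ are $\lambda_v=(1+v^Tt)/4$, and the midpoints of the edges are $\pm e_1,\pm e_2,\pm e_3$. Put
$$M(t)=\begin{pmatrix}1&2t_3&t_2/2\\t_3/2&1&2t_1\\2t_2&t_1/2&1\end{pmatrix},\qquad \det M(t)=1-|t|^2+\tfrac{65}8t_1t_2t_3 .$$
We claim that this determinant is positive on $T$ except at the six midpoints.

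Suppose first that $t_1t_2t_3\ge0$. We have
$$\det M(t)=\det\Big(\sum_v\lambda_vvv^T\Big)+\tfrac{49}8t_1t_2t_3 .$$
Any three vertices are linearly independent, so the first term is non-negative and vanishes only on edges. On an edge, the second term vanishes only at the midpoint.

Suppose next that $t_1t_2t_3<0$. Then $-\operatorname{sign}t$ is a vertex, so the numbers $s_i=|t_i|$ satisfy $s_1+s_2+s_3\le1$. Hence
$$1-|t|^2\ge2(s_1s_2+s_2s_3+s_3s_1)\ge18s_1s_2s_3>\tfrac{65}8s_1s_2s_3 .$$
This proves the claim.

**Step 2: three more vertices.** Let $\sigma$ be the cyclic shift of matrices, $(\sigma X)_{i+1,k+1}=X_{ik}$, with indices modulo $3$. It maps $M(T)$ onto itself by permuting the $t_i$ cyclically. For small $\varepsilon>0$ and $s=\varepsilon^2/13$, put
$$C=\begin{pmatrix}1+\varepsilon&2&\frac{1+\varepsilon}2-s\\[2pt] \frac12-4s&1-\varepsilon&2\\[2pt] 2&\frac{1-\varepsilon}2-s&1\end{pmatrix},\qquad K_0=\operatorname{conv}\big(M(T)\cup\{C,\sigma C,\sigma^2C\}\big).$$
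An element of $K_0$ with weights $w_1,w_2,w_3$ at $C,\sigma C,\sigma^2C$ has the form
$$X=\begin{pmatrix}1+\varepsilon a&2t_3&\frac{t_2-\varepsilon b}2-\varepsilon^2r_3\\[2pt] \frac{t_3-\varepsilon c}2-\varepsilon^2r_1&1+\varepsilon b&2t_1\\[2pt] 2t_2&\frac{t_1-\varepsilon a}2-\varepsilon^2r_2&1+\varepsilon c\end{pmatrix}.$$
Here $t\in T$, and
$$a=w_1-w_3,\qquad b=w_2-w_1,\qquad c=w_3-w_2,$$
$$w:=w_1+w_2+w_3\le\frac{1+t_1+t_2+t_3}4,\qquad r_i=\frac{w+3w_i}{13}.$$

We show that, for small $\varepsilon$,

$$\det X>0\quad\text{whenever } t\notin\{\pm e_1,\pm e_2,\pm e_3\}. \tag{2.3}$$

Outside any fixed neighbourhoods of the midpoints, this follows from Step 1 and compactness. By cyclic symmetry it remains to study $(t,\varepsilon)\to(\pm e_3,0)$. All estimates below are uniform in the admissible weights.

*Near $-e_3$*, put $\delta=1+t_3$. Then $|t_1+t_2|\le\delta$ and $w\le\delta/2$, so
$$\det X=\det M(t)+O(\varepsilon w)=2\delta+\tfrac{49}8t_1^2+o(\delta+t_1^2).$$
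This is positive for $t\ne-e_3$.

*Near $e_3$*, put $\delta=1-t_3$ and $\Delta=\delta+t_1^2+\varepsilon^2w$. Then $|t_1-t_2|\le\delta$ and $w\le\frac12+o(1)$. We use the identity $X_{11}\det X=m_1m_2-m_3m_4$. In view of $a+b+c=0$, its terms are
$$\begin{aligned}
m_1&=X_{11}X_{22}-X_{12}X_{21}=2\delta+\varepsilon^2(ab+2r_1)+o(\Delta),\\
m_2&=X_{11}X_{33}-X_{13}X_{31}=1+o(1),\\
m_3&=X_{11}X_{23}-X_{13}X_{21}=\tfrac14(7t_1+\varepsilon b)+o(\sqrt\Delta),\\
m_4&=X_{11}X_{32}-X_{12}X_{31}=-\tfrac12(7t_1+\varepsilon a)+o(\sqrt\Delta).
\end{aligned}$$
Set $\xi=7t_1+\varepsilon(a+b)/2$. Since $ab\ge-(a-b)^2/4$, we obtain

$$X_{11}\det X\ge2\delta+\tfrac18\xi^2+\varepsilon^2\Big[2r_1-\tfrac9{32}(a-b)^2\Big]+o(\Delta). \tag{2.4}$$

The Cauchy–Schwarz inequality gives
$$(a-b)^2=(2w_1-w_2-w_3)^2\le w(4w_1+w_2+w_3)=13wr_1 .$$
So the bracket in (2.4) is at least $\big(\frac{11}{64}-o(1)\big)r_1$, and $r_1\ge w/13$. Moreover $t_1^2=O(\xi^2+\varepsilon^2w)$. The right-hand side of (2.4) is therefore at least a fixed positive multiple of $\Delta$. As $\Delta>0$ for $t\ne e_3$, this proves (2.3).

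**Step 3: the adjugates.** Define $\chi(X)=(\chi_0,\chi_1,\chi_2)$ by $\chi_k=\sum_i(\operatorname{adj}X)_{i,i+k}$. Direct calculation gives:

| $X$ | $\chi(X)$ | $(\chi_0,\ 2\chi_1+\chi_2)$ |
|---|---|---|
| $M(1,1,1)$ | $(0,\,-\frac{21}4,\,\frac{21}2)$ | $(0,0)$ |
| $M(-1,-1,1)$ | $(0,\,\frac74,\,-\frac72)$ | $(0,0)$ |
| $M(e_3)$ | $(2,\,-2,\,-\frac12)$ | $(2,\,-\frac92)$ |
| $M(-e_3)$ | $(2,\,2,\,\frac12)$ | $(2,\,\frac92)$ |
| $C$ | $(-s,\,-\frac{21}4-\frac{37}4s+9s^2,\,\frac{21}2+19s)$ | $(-s,\,\frac s2+18s^2)$ |

The first two vectors $\chi(X)$ point in opposite directions along the kernel of the projection in the last column. For small $s>0$, the projections of the other three positively span $R^2$. Hence $0$ is interior to the convex hull of the five vectors $\chi(X)$. Fix $\varepsilon$ so small that this and (2.3) both hold.

**Step 4: shrinking.** For $0<\tau<1$ put $K_\tau=(1-\tau)K_0+\tau I$. Since $I=M(0)$, this is a convex, $\sigma$-invariant subset of $K_0$. Its parameters $t$ lie in $(1-\tau)T$, so (2.3) gives $\det X>0$ throughout $K_\tau$.

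Let $X_1,\dots,X_5\in K_\tau$ be the images of the five matrices in the table. For small $\tau$, there are still convex weights $\mu_l$ with $\sum\mu_l\chi(X_l)=0$. The entry $(i,i+k)$ of
$$\operatorname{adj}X+\operatorname{adj}\sigma X+\operatorname{adj}\sigma^2X$$
equals $\chi_k(X)$. Therefore
$$\sum_{l=1}^5\sum_{k=0}^2\mu_l\,(\det X_l)\,(\sigma^kX_l)^{-1}=0 .$$
The fifteen matrices $\sigma^kX_l$ are balanced. ∎

### 2.4. The existence theorem

**Theorem 2.**

(a) Let $f$ be Lipschitz near $\bar x\in R^n$, with $\partial f(\bar x)$ regular. Suppose that $n\le2$, or that $f$ is a gradient of index $q$ with $\min\{q,n-q\}\le1$. Then some constant $G$ works near $\bar x$. For $n\le2$, all $z$ near $\bar x$ are contractive for this $G$ in a common norm.

(b) For every $n\ge3$ there is a bi-Lipschitz homeomorphism $f$ of $R^n$, with all $\partial f(x)$ in one regular set, for which statements (i) and (ii) of Theorem 1 hold. If $2\le q\le n-2$, then $f$ can be chosen as a gradient of index $q$.

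*Proof.* In (a), the case $n=1$ is settled by a large constant with the sign of $\partial f(\bar x)$. The case $n=2$ follows from Proposition 3 and (4). The gradient case is Proposition 4.

For (b), apply Proposition 2 and Theorem 1 to the family of Proposition 6 if $n=3$, and to those of Proposition 5 if $n\ge4$. In the latter case $f$ has index $q$, because the symmetric matrices in $K$ form a regular set containing the $B_j$. ∎

Thus the planar case of Clarke's inverse function theorem (1976) follows from the contraction principle, applied to $x-A^{-1}(f(x)-y)$. For the functions in (b), no mapping of this form is a contraction on any ball, in any norm.

For those functions, each $B_j^{-1}$ is also the derivative of $f^{-1}$ on a dense set; compare the formula for $\partial f^{-1}$ by F. Behr and G. Dolzmann (2023). Although $f$ satisfies Clarke's condition everywhere, every set $\partial f^{-1}(y)$ contains the zero matrix.

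## 3. Some numerical remarks

### 3.1. The size of the unstable set

In Theorem 1(i), positive measure cannot be replaced by any positive lower bound independent of $G$. Indeed, let $f$ be Lipschitz with $\partial f\subset K$, where $K$ is regular. By the theorems of Rademacher and Lusin, there is a closed set $F$, with complement of arbitrarily small measure, on which $Df$ exists and has a continuous restriction.

Extend this restriction continuously to $R^n$ and project it onto $K$. The result is a continuous single-valued $G$ which satisfies (2) at every $z\in F$. So ALG 1 converges locally superlinearly at all these solutions. The exceptional right-hand sides can thus be made rare, but in the cases of Theorem 2(b) no u.s.c. $G$ reduces them to a null set.

### 3.2. The methods concerned

Theorem 1(i) covers chord methods with any fixed preconditioner, nonsingular Jacobians of any fixed smoothing of $f$, and the Clarke Jacobian. Each may be combined with a fixed damping factor. By Theorem 2(b), it also covers gradient descent-ascent with any continuous nonsingular preconditioner, for the saddle points constructed there.

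It does not cover matrices which depend on $y$, on $k$ or on earlier iterates, as in line searches and quasi-Newton updates. Moreover, instability is a local statement. We make no claim about what a sequence does after it has left the neighbourhood of the solution.
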